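\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\CL}{\mathcal L}
\newcommand{\CX}{\mathcal X}
\newcommand{\CH}{\mathcal H}
\newcommand{\CV}{\mathcal V}
\newcommand{\CW}{\mathcal W}
\newcommand{\CG}{\mathcal G}
\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\title{\textbf{\Large Sharp Error Bounds for Eigensystem Truncation of Smoothing Splines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smoothing spline can be fitted to large data by keeping only the first $K$ eigenfunctions of its reproducing kernel. Xu and Wang gave an upper bound for the $L_2$ distance between this fit and the exact one. We replace it by upper and lower bounds on every singular value of the error, valid for any design and without bounded eigenfunctions. For regular designs the bounds agree to first order, and no linear method of the same rank does asymptotically better. For random designs with a continuous positive density and Sobolev-type penalties, we find the realized error up to a factor $1+o_p(1)$ at every rank up to the sample size $n$. In a standard regime, the earlier bound on the squared error is too large by a factor of order at least $n$. We also treat eigensystems computed on a grid, with no condition on eigenvalue gaps.
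\end{abstract}

\section{Introduction}

Smoothing splines estimate a function by penalized least squares in a reproducing kernel Hilbert space (RKHS). One formulation covers many domains, penalties and types of observation \citep{wahba,gu}. A general-purpose fit to $n$ observations takes $O(n^3)$ operations, so large problems are solved in a subspace of low dimension. Choosing that dimension requires knowing how far the resulting fit is from the exact spline.

Much of the theory compares the low rank fit with the true function. \citet{kimgu} used a random subset of representers and retained the convergence rate of the spline. \citet{fbach}, \citet{rudi15} and \citet{amini} studied the risk of low rank kernel ridge regression (KRR). \citet{wood} truncated an $n\times n$ eigendecomposition for thin-plate splines. Recently \citet{pbach} showed that a truncated Demmler--Reinsch basis, which costs $O(n^2K)$ operations, gives a best low rank approximation of the smoother matrix and keeps the optimal rate. Convergence rates do not determine the distance between two fits, which can be far smaller than the error of either.

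That distance has been bounded directly for KRR. \citet{daskalakis} used Kullback--Leibler divergences, \citet{wild} the trace of the error in the kernel matrix, and \citet{barnett} the uniform error in the kernel. Proposition 3.1 of \citet{frangella} gives a spectral norm bound for the fitted values at the design points. For the general smoothing spline, with its unpenalized space and general functionals, the closest result is Theorem 1 of \citet{xuwang}, who bounded the $L_2$ error of eigensystem truncation from above. We know of no earlier result that determines this error.

In this paper we determine it. Let $\hat f$ be the spline with smoothing parameter $\lambda$, let $\tilde f$ be its rank $K$ approximation, and let $(\delta_k,\Phi_k)$ be the eigensystem. Theorem \ref{thm:fixed} gives two-sided bounds for every design. For regular designs they reduce to
\[
\sup_{\bm y\ne\bm 0}\frac{\|\tilde f-\hat f\|_2}{\|\bm y\|/\sqrt n}=\{1+o(1)\}\frac{\delta_{K+1}}{\delta_{K+1}+\lambda},
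\]
which is the smallest value possible at this rank. For a random design with density $\rho$, Theorem \ref{thm:exact} gives
\[
\|\tilde f-\hat f\|_2^2=\{1+o_p(1)\}\Big\{\text{squared bias}+\frac{\sigma^2}{n}\sum_{k>K}\int\frac{\rho\,\delta_k^2\Phi_k^2}{(\rho\delta_k+\lambda)^2}\,d\mu\Big\}
\]
for all $K\le n$, with an explicit bias that is negligible for the usual choices of $\lambda$ and $K$.

Several of our tools are classical. We view $\tilde f$ as a Galerkin projection of $\hat f$, as in finite element analysis \citep{brenner}, and compare discrete and continuous penalized norms, as in \citet{utreras} and \citet{eggermont}. Our linearization is related to the functional Bahadur representation of \citet{shang}, but its remainder must be small relative to the approximation error instead of the estimation error. The variance is evaluated in the spirit of Szeg\H{o}-type theorems \citep{laptev} and of the local bandwidth of \citet{silverman}.

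Section \ref{sec:trunc} contains the results for a known eigensystem, and Section \ref{sec:grid} those for an eigensystem computed on a grid. Section \ref{sec:poly} works out the constants for polynomial splines. Proofs are in the appendices.

\section{Low Rank Approximation of Smoothing Spline}\label{sec:trunc}

\subsection{The smoothing spline and its truncation}

Let $\CX$ be a compact subset of a Euclidean space and $\mu$ a probability measure with support $\CX$, such as normalized Lebesgue measure. We write $\|\cdot\|_2$ for the $L_2(\mu)$ norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. Let $\CH=\CH_0\oplus\CH_1$ be an RKHS of continuous functions on $\CX$. Here $\CH_0=\spn\{\phi_1,\ldots,\phi_p\}$, and $\CH_1$ is infinite dimensional with continuous reproducing kernel $R_1$. Let $P_0,P_1$ be the projections onto these spaces, and put $J(g,h)=\langle P_1g,P_1h\rangle_\CH$ and $J(g)=J(g,g)$. The data are
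\[
y_i=\CL_if+\epsilon_i,\qquad i=1,\ldots,n,
\]
where $f\in\CH$, the $\CL_i$ are bounded linear functionals, and the errors are iid with mean zero and variance $\sigma^2>0$. Put $\CL g=(\CL_1g,\ldots,\CL_ng)^\top$, $\|\bm y\|_n^2=\|\bm y\|^2/n$ and $\|g\|_n=\|\CL g\|_n$. For $\lambda>0$ the smoothing spline $\hat f$ minimizes
\begin{equation}\label{pls}
\|\bm y-\CL g\|_n^2+\lambda J(g)
\end{equation}
over $\CH$. As usual, we require $T=\{\CL_i\phi_l\}$ to have full column rank. The coefficient vector of the representers in $\hat f$ is $\bm c=(\bm y-\CL\hat f)/(n\lambda)$.

Let $R_1(x,z)=\sum_k\delta_k\Phi_k(x)\Phi_k(z)$ be the Mercer expansion, with $\delta_1\ge\delta_2\ge\cdots>0$. The $\Phi_k$ are orthonormal in $L_2$, and the $\sqrt{\delta_k}\Phi_k$ form an orthonormal basis of $\CH_1$. We do not assume that they are orthogonal to $\CH_0$ in $L_2$.

Call a finite dimensional space $\CV$ \emph{admissible} if $\CH_0\subset\CV\subset\CH$, and let $\hat f_\CV$ minimize \eqref{pls} over $\CV$, with the same $\lambda$. The truncated estimate is $\tilde f=\hat f_{\CH_K}$, where $\CH_K=\CH_0\oplus\spn\{\Phi_1,\ldots,\Phi_K\}$. Let $\Sigma=\{\CL_i\CL_jR_1\}$, and let $\tilde\Sigma$ be the same matrix for the truncated kernel. Assuming $|\CL_i\Phi_k|\le\kappa$ for all $i$ and $k$, \citet{xuwang} proved
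\begin{equation}\label{xw}
\|\tilde f-\hat f\|_2^2\le2(\zeta_2+\zeta_3)\|\tilde\Sigma-\Sigma\|_F^2+2n\kappa^2\|\bm c\|^2D_K,\qquad D_K=\sum_{k>K}\delta_k^2,
\end{equation}
along with bounds for the two components. Their constants $\zeta_2,\zeta_3$ involve the reciprocal eigenvalues of an $(n-p)\times(n-p)$ matrix of rank at most $K$. As stated they are therefore infinite when $K<n-p$, although the proof gives finite constants if the shift $n\lambda$ is retained.

\subsection{Error bounds for a fixed design}

The design enters our bounds through one function. For $\theta>0$ let $\|g\|_{(\theta)}^2=\|g\|_2^2+\theta J(g)$, and let $\alpha,\beta$ be the best constants in
\begin{equation}\label{ab}
\alpha\|g\|_{(\theta)}^2\le\|g\|_n^2+\theta J(g)\le\beta\|g\|_{(\theta)}^2,\qquad g\in\CH.
\end{equation}
Define $\chi(\theta)=\beta/\alpha$. Both $\|\cdot\|_n$ and $\|\cdot\|_2$ are bounded on $\CH$ and are norms on $\CH_0$, so both quadratic forms in \eqref{ab} are equivalent to $\|g\|_\CH^2$. Their ratio tends to one along $\sqrt{\delta_k}\Phi_k$. Hence $0<\alpha\le1\le\beta<\infty$ for every design.

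A \emph{linear method of rank $q$} is a linear map $\bm y\mapsto\bar f\in L_2$ of rank at most $q$. It may depend on the design and on $\lambda$. Let $s_1(\bar f)\ge s_2(\bar f)\ge\cdots$ be the singular values of $\bm y\mapsto\hat f-\bar f$ from $(\mathbb R^n,\|\cdot\|_n)$ to $L_2$, with $s_j=0$ for $j>n$. Then
\begin{equation}\label{meaning}
\sup_{\bm y\ne\bm0}\frac{\|\bar f-\hat f\|_2}{\|\bm y\|_n}=s_1(\bar f),\qquad
\E\|\bar f-\hat f\|_2^2=\|\E(\bar f-\hat f)\|_2^2+\frac{\sigma^2}n\sum_js_j(\bar f)^2.
\end{equation}
Write $w_k=\delta_k/(\delta_k+\lambda)$.

\begin{theorem}\label{thm:fixed}
Let $0<\theta\le\lambda$ and $\chi=\chi(\theta)$. For all $K$, all $\bm y$ and all $j\ge1$,
\begin{gather}
\|\tilde f-\hat f\|_2^2\le n\|\bm c\|^2\{\chi\delta_{K+1}+(\chi-1)\theta\}^2,\label{data}\\
\frac1\chi\Big(w_{K+p+j}+\frac\theta\lambda\Big)\le s_j(\tilde f)+\frac\theta\lambda\le\chi\Big(w_{K+j}+\frac\theta\lambda\Big).\label{two}
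\end{gather}
The lower bound in \eqref{two} holds for every linear method of rank $p+K$.
\end{theorem}

Appendix \ref{app:fixed} contains the proof.

\medskip\noindent\textbf{Remarks:}
\begin{enumerate}
\item With $\theta=\min(\lambda,\delta_{K+1})$, the bound \eqref{data} is at most $(2\chi-1)^2n\|\bm c\|^2\delta_{K+1}^2$. Compared with \eqref{xw}, the first term and the assumption on $\kappa$ are gone, and the sum $D_K$ is replaced by its first summand.
\item With $\theta=\lambda w_{K+p+j}$, \eqref{two} gives
\begin{equation}\label{rel}
(2/\chi-1)\,w_{K+p+j}\le s_j(\tilde f)\le(2\chi-1)\,w_{K+j}.
\end{equation}
If $\chi\to1$ and $w_{K+p+j}/w_{K+j}\to1$, the two sides agree to first order, and truncation is asymptotically optimal among linear methods of its rank. Competitors include bases adapted to the design, such as those of \citet{wood} and \citet{pbach}. Section \ref{sec:poly} and the remark after Theorem \ref{thm:lin} give conditions for $\chi\to1$.
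\item The theorem is deterministic. In particular, \eqref{data} and $\|\tilde f-\hat f\|_2\le s_1(\tilde f)\|\bm y\|_n$ may be evaluated at values of $\lambda$ and $K$ selected from the data.
\end{enumerate}

Like \eqref{xw}, the bound \eqref{data} involves the exact coefficients $\bm c$. The next result, also proved in Appendix \ref{app:fixed}, avoids the exact fit and covers the two components. Put
\[
\tilde{\bm c}=\frac{\bm y-\CL\tilde f}{n\lambda},\qquad \varepsilon_K=\frac{\|\Sigma-\tilde\Sigma\|}n,\qquad\omega_K=\tilde{\bm c}^\top(\Sigma-\tilde\Sigma)\tilde{\bm c}.
\]
Let $\Lambda,\Lambda_0,\Lambda_1$ be the norms of the maps taking $\bm y$ to $\tilde f$, $P_0\tilde f$ and $P_1\tilde f$, from $(\mathbb R^n,\|\cdot\|_n)$ to $L_2$. They are obtained from eigenvalue problems of size $p+K$.

\begin{proposition}\label{prop}
We have $\Lambda_1^2\le\delta_1/(4\lambda)$ and
\begin{gather*}
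\|P_0(\tilde f-\hat f)\|_2^2\le\Lambda_0^2\varepsilon_K\omega_K,\qquad
\|P_1(\tilde f-\hat f)\|_2^2\le(\delta_{K+1}+\Lambda_1^2\varepsilon_K)\omega_K,\\
\|\tilde f-\hat f\|_2^2\le\big(\delta_{K+1}^{1/2}+\Lambda\varepsilon_K^{1/2}\big)^2\omega_K.
\end{gather*}
\end{proposition}

\subsection{The exact error for a random design}

Now let the $\CL_i$ be iid, bounded in norm by a constant, and independent of the errors. Put $\langle g,h\rangle_\nu=\E(\CL_1g\,\CL_1h)$, and assume that $\|\cdot\|_\nu$ is a norm on $\CH_0$. Give $\CH$ the inner product
\[
a(g,h)=\langle g,h\rangle_\nu+\lambda J(g,h),
\]
with norm $\|\cdot\|_a$. Let $\psi_i$ represent $\CL_i$ in this inner product, and let $d_\lambda\ge1$ be an almost sure bound on $\|\psi_1\|_a^2$. This is the analogue of the maximal degrees of freedom in \citet{fbach} and \citet{rudi15}.

Fix a nonrandom admissible $\CV$. Let $\CW$ be its $a$-orthogonal complement and $\Pi$ the $a$-orthogonal projection onto $\CW$. Let $f_\lambda$ and $f_{\lambda,\CV}$ minimize $\|f-g\|_\nu^2+\lambda J(g)$ over $\CH$ and over $\CV$, so that $\Pi f_\lambda=f_\lambda-f_{\lambda,\CV}$. Define
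\[
e^\circ=\Pi f_\lambda+\frac1n\sum_{i=1}^n\epsilon_i\Pi\psi_i,\qquad
B=\|\Pi f_\lambda\|_\nu^2,\quad D=\E\|\Pi\psi_1\|_\nu^2,\quad F=\E\|\Pi\psi_1\|_a^4.
\]
Then $\E\|e^\circ\|_\nu^2=B+\sigma^2D/n$.

\begin{theorem}\label{thm:lin}
Suppose $d_\lambda\le n$. There is an event $\Omega$, determined by the design, with $\Pr(\Omega^c)\le16d_\lambda\exp\{-n/(11d_\lambda)\}$, on which $T$ has full column rank, such that
\[
\E\big(1_\Omega\|\hat f-\hat f_\CV-e^\circ\|_\nu^2\big)\le C_0\frac{d_\lambda}n\Big[B+\Big\{\frac{\sigma^2}n+\lambda J(f)\Big\}\Big(D+\frac Fn\Big)\Big].
\]
Here $C_0$ is an absolute constant.
\end{theorem}

Appendix \ref{app:lin} contains the proof. Every term of the remainder shrinks with the approximation error, and the dimension of $\CV$ is unrestricted. Lemma \ref{lem:bern} there, with $\theta$ in place of $\lambda$, also shows that $\chi(\theta)\to1$ in probability if $\|\cdot\|_\nu=\|\cdot\|_2$ and $d_\theta\log(2d_\theta)=o(n)$.

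To evaluate the leading term we use two conditions on the space.
\begin{description}
\item[(A1)] For some $r>1$, $k^r\delta_k$ has a finite positive limit, and $\sup_xg(x)^2\le C\theta^{-1/r}\|g\|_{(\theta)}^2$ for all $g\in\CH$ and $0<\theta\le1$.
\item[(A2)] There is a uniformly dense set $\mathcal A\subset C(\CX)$ such that each $\varphi\in\mathcal A$ satisfies $\varphi\CH\subset\CH$ and
\[
\sup_{g,h\ne0}\frac{\theta\,|J(\varphi g,h)-J(g,\varphi h)|}{\|g\|_{(\theta)}\|h\|_{(\theta)}}\to0\qquad\text{as }\theta\to0.
\]
\end{description}
For Sobolev penalties, (A1) is Weyl's law together with an interpolation inequality, and (A2) comes from Leibniz's rule; see Section \ref{sec:poly}. Neither asks for uniformly bounded eigenfunctions.

\begin{theorem}\label{thm:exact}
Let $\CL_ig=g(x_i)$, where the $x_i$ are iid with a continuous positive density $\rho$ with respect to $\mu$. Let $\rho$, $f\in\CH$ and the error distribution be fixed. Assume (A1), and assume (A2) unless $\rho\equiv1$. Let $\lambda$ and $K$ be nonrandom sequences with $\lambda\to0$, $\lambda^{-1/r}\log n=o(n)$ and $1\le K\le n$. Then
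\begin{equation}\label{exact}
\|\tilde f-\hat f\|_2^2=\{1+o_p(1)\}\Big\{\|f_\lambda-f_{\lambda,\CH_K}\|_2^2+\frac{\sigma^2}n\sum_{k>K}\int\frac{\rho\,\delta_k^2\Phi_k^2}{(\rho\delta_k+\lambda)^2}\,d\mu\Big\}.
\end{equation}
If also $\lambda^{-1/r}=O(K)$ and $n\lambda=O(K)$, the first term in braces is negligible relative to the second.
\end{theorem}

Appendix \ref{app:exact} contains the proof.

\medskip\noindent\textbf{Remarks:}
\begin{enumerate}
\item For the minimax choice $\lambda\asymp n^{-r/(r+1)}$, the last statement covers all ranks from order $n^{1/(r+1)}$ up to $n$. In this range the error does not depend on $f$ to first order.
\item Suppose $\rho\equiv1$, $\delta_K=o(\lambda)$ and $n\lambda=O(K)$. Then \eqref{exact} is $\{1+o_p(1)\}\sigma^2D_K/(n\lambda^2)$. The second term of \eqref{xw} equals $2\kappa^2\hat\sigma^2D_K/\lambda^2$, where $\hat\sigma^2=\|\bm y-\CL\hat f\|_n^2$ is the mean squared residual. That term alone exceeds the actual squared error by the factor $\{2+o_p(1)\}n\kappa^2\hat\sigma^2/\sigma^2$.
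\end{enumerate}

\section{Low Rank Approximation with a Computed Eigensystem}\label{sec:grid}

\subsection{The approximating space}

When the eigensystem has no closed form, \citet{xuwang} compute it on points $z_1,\ldots,z_N$ chosen in advance. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\{R_1(z_i,z_j)\}$, with orthonormal eigenvectors $(v_{1k},\ldots,v_{Nk})^\top$, and suppose $\gamma_K>0$. For $\gamma_k>0$ the functions
\[
g_k=\gamma_k^{-1/2}\sum_{j=1}^Nv_{jk}R_1(\cdot,z_j)
\]
are orthonormal in $\CH_1$. The estimate $\check f$ of Xu and Wang uses the kernel $\sum_{k\le K}g_k(x)g_k(z)$. It therefore equals $\hat f_\CV$ for the admissible space $\CV=\CH_0\oplus\spn\{g_1,\ldots,g_K\}$, and Theorem \ref{thm:lin} applies to it.

\subsection{Error bounds}

Theorem 2 of \citet{xuwang} compares $\check f$ with $\tilde f$ through the errors of the individual eigenfunctions. These are sensitive to eigenvalue gaps. We compare $\check f$ with $\hat f$ directly, using regularized quadratic forms in the manner of \citet{rudi13}. Define $\chi_N(\theta)$ as we defined $\chi(\theta)$, with $N^{-1}\sum_jg(z_j)^2$ in place of $\|g\|_n^2$ and with $g$ restricted to $\CH_1$.

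\begin{theorem}\label{thm:grid}
Put $\bar\delta_j=\min[\delta_j,\{2\chi_N(\delta_{K+j})-1\}\delta_{K+j}]$. For $0<\theta\le\lambda$, $\chi=\chi(\theta)$, all $\bm y$ and all $j\ge1$,
\begin{gather*}
\|\check f-\hat f\|_2^2\le n\|\bm c\|^2\{\chi\bar\delta_1+(\chi-1)\theta\}^2,\\
\frac1\chi\Big(w_{K+p+j}+\frac\theta\lambda\Big)\le s_j(\check f)+\frac\theta\lambda\le\chi\Big(\frac{\bar\delta_j}{\bar\delta_j+\lambda}+\frac\theta\lambda\Big).
\end{gather*}
\end{theorem}

Appendix \ref{app:grid} contains the proof.

\section{Polynomial Splines}\label{sec:poly}

Let $\CH=W_2^m[0,1]$, $J(g)=\int_0^1(g^{(m)})^2$, and let $\mu$ be Lebesgue measure. Then $\CH_0$ consists of the polynomials of degree below $m$, and $\CH_1$ may be any closed complement. Appendix \ref{app:poly} verifies (A1) and (A2) with $r=2m$, so Theorem \ref{thm:exact} holds for every continuous positive design density. The same appendix proves the following result for equally spaced points. The case $m=2$ is the setting of the simulations in \citet{xuwang}.

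\begin{corollary}\label{cor}
Let $x_i=i/n$ and $z_j=j/N$, with $N\ge K$ and $\gamma_K>0$. Suppose $\lambda\to0$, $\lambda^{-1/(2m)}=O(K)$ and $K=o(n)$. Put $\bar w_k=\{1+\lambda(\pi k)^{2m}\}^{-1}$.
\begin{enumerate}
\item[(a)] The worst-case errors are
\[
s_1(\tilde f)=\Big\{1+O\Big(\frac1K+\frac Kn\Big)\Big\}\bar w_K,\qquad
s_1(\check f)=\Big\{1+O\Big(\frac1K+\frac Kn+\frac KN\Big)\Big\}\bar w_K.
\]
\item[(b)] If $n\lambda=O(K)$, then for each fixed $f\in\CH$,
\[
\E\|\tilde f-\hat f\|_2^2=\{1+o(1)\}\frac{\sigma^2}n\sum_{k>K}\bar w_k^2.
\]
The same holds for $\check f$ with the factor $1+o(1)+O(K/N)$.
\item[(c)] Every linear method $\bar f$ of rank $m+K$ has $s_1(\bar f)\ge\{1-o(1)\}\bar w_K$ and $\E\|\bar f-\hat f\|_2^2\ge\{1-o(1)\}n^{-1}\sigma^2\sum_{k>K}\bar w_k^2$.
\end{enumerate}
\end{corollary}

Thus a grid of order $K$ points gives the optimal order of error, and $N/K\to\infty$ gives the optimal constant. For the cubic spline with $\lambda K^4\to\infty$, the mean squared error in (b) is asymptotic to $\sigma^2/(7\pi^8n\lambda^2K^7)$. This can be solved for the rank needed to reach a given tolerance.

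\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorem \ref{thm:fixed} and Proposition \ref{prop}}\label{app:fixed}

For an admissible $\CV$, let $\CV^\perp\subset\CH_1$ be its orthogonal complement in the original inner product of $\CH$, and let $t(g)$ be the projection of $g$ onto $\CV^\perp$. Then $J(v,t)=0$ for $v\in\CV$ and $t\in\CV^\perp$. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of the form $\|\cdot\|_2^2$ relative to $J$ on $\CV^\perp$. For $\CV=\CH_K$ we have $\tau_j=\delta_{K+j}$.

\begin{lemma}\label{lem:gal}
Let $Q$ be a nonnegative quadratic form on $\CH$. Suppose $g$ is orthogonal to $\CV$ for the form $Q+\lambda J$, and let $t=t(g)$. Then $J(t)\le J(g)$, and
\[
Q(g)+\theta J(g)\le Q(t)+\theta J(t)\qquad\text{for }0\le\theta\le\lambda.
\]
\end{lemma}

\begin{proof}
Since $g-t\in\CV$, we have $J(g)=J(t)+J(g-t)$. For the same reason, Pythagoras' theorem for $Q+\lambda J$ gives the displayed inequality at $\theta=\lambda$. Now subtract $(\lambda-\theta)J(g)\ge(\lambda-\theta)J(t)$.
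\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We prove the upper bounds for any admissible $\CV$, with $\tau_j$ in place of $\delta_{K+j}$. Let $\hat a(g,h)=\langle g,h\rangle_n+\lambda J(g,h)$. The normal equations are $\hat a(\hat f,g)=\langle\bm y,\CL g\rangle_n$ for $g\in\CH$, and $\hat f_\CV$ satisfies them for $g\in\CV$. Hence $e=\hat f-\hat f_\CV$ is $\hat a$-orthogonal to $\CV$. Put $t=t(e)=t(\hat f)$. Whenever $\|t\|_2^2\le\tau J(t)$, Lemma \ref{lem:gal} and \eqref{ab} give
\begin{equation}\label{chain}
\alpha\|e\|_{(\theta)}^2\le\|e\|_n^2+\theta J(e)\le\|t\|_n^2+\theta J(t)\le\beta(\tau+\theta)J(t),\qquad J(t)\le J(e).
\end{equation}

\emph{The bound \eqref{data}.} Take $\tau=\tau_1$ and $u=\chi(\tau_1+\theta)-\theta$. By \eqref{chain} and $\beta\le\chi$, both $\|e\|_2^2$ and $\|t\|_n^2$ are at most $uJ(t)$. The normal equations give
\[
J(t)=J(\hat f,t)=\bm c^\top\CL t\le\sqrt n\|\bm c\|\sqrt{uJ(t)}.
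\]
Thus $J(t)\le n\|\bm c\|^2u$ and $\|e\|_2^2\le n\|\bm c\|^2u^2$.

\emph{The upper bound in \eqref{two}.} Restrict $\bm y$ to the subspace, of codimension at most $j-1$, on which $t$ is orthogonal to the eigenfunctions for $\tau_1,\ldots,\tau_{j-1}$. There \eqref{chain} holds with $\tau=\tau_j$. If $e\ne0$ then $e\notin\CV$, so $J(e)>0$. Put $x=\|e\|_n^2/J(e)$ and $\ell(x)=(x+\theta)/\alpha-\theta\ge x$. By \eqref{chain},
\[
\|e\|_2^2\le\ell(x)J(e),\qquad x\le X:=\beta(\tau_j+\theta)-\theta.
\]
Also $\hat a(e,e)=\hat a(\hat f,e)\le\|\bm y\|_n\|e\|_n$. The function $\ell(x)/(x+\lambda)$ is nondecreasing because $(1-\alpha)\theta\le\lambda$. Since $X\ge\tau_j$,
\[
\frac{\|e\|_2}{\|\bm y\|_n}\le\frac{\|e\|_2\|e\|_n}{\hat a(e,e)}\le\frac{\ell(x)}{x+\lambda}\le\frac{\chi\tau_j+(\chi-1)\theta}{X+\lambda}\le\chi\frac{\tau_j}{\tau_j+\lambda}+(\chi-1)\frac\theta\lambda.
\]
The min-max principle gives the bound on $s_j$.

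\emph{The lower bound.} Give $\CH$ the inner product $\hat a$, and let $\iota:\CH\to L_2$ be the inclusion. The map $\bm y\mapsto\hat f\in L_2$ is $S=\iota\CL^*$. From \eqref{ab} and $\lambda J(g)\le\hat a(g,g)$,
\[
\CL^*\CL\succeq\alpha\,\iota^*\iota-(1-\alpha)(\theta/\lambda)I.
\]
With $U=\iota\iota^*$, it follows that $SS^*\succeq\alpha U^2-(1-\alpha)(\theta/\lambda)U$.

On $\spn\{\Phi_1,\ldots,\Phi_k\}$ we have $\hat a(g,g)\le\beta\|g\|_{(\lambda)}^2\le\beta\|g\|_2^2/w_k$. So the $k$ largest eigenvalues of $U$ are at least $w_k/\beta$. Let $v=w_k/\chi-(1-1/\chi)\theta/\lambda$, and suppose $v>0$. Each of these eigenvalues $u$ satisfies $u\ge v$ and, as $\alpha\ge1/\chi$, also $\alpha u-(1-\alpha)\theta/\lambda\ge v$. Hence the $k$th singular value of $S$ is at least $v$, which is trivially true also when $v\le0$. Finally, subtracting a map of rank at most $p+K$ from $S$ leaves a $j$th singular value at least as large as the $(K+p+j)$th singular value of $S$.
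\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $\CV=\CH_K$. The matrix $\Sigma-\tilde\Sigma$ is the Gram matrix of the restrictions of the $\CL_i$ to $\CV^\perp$. Therefore $\|t\|_n^2\le\varepsilon_KJ(t)$ and $(\tilde{\bm c}^\top\CL t)^2\le\omega_KJ(t)$. Since $J(\tilde f,t)=0$,
\[
\lambda J(t)\le\hat a(e,e)=\hat a(e,t)=\langle\bm y-\CL\tilde f,\CL t\rangle_n=\lambda\tilde{\bm c}^\top\CL t.
\]
So $J(t)\le\omega_K$, $\|t\|_n^2\le\varepsilon_K\omega_K$ and $\|t\|_2^2\le\delta_{K+1}\omega_K$.

The function $v=t-e\in\CV$ satisfies $\hat a(v,g)=\langle t,g\rangle_n$ for $g\in\CV$, so it is the truncated fit to the data $\CL t$. The three bounds follow from $P_0e=-P_0v$, from the $L_2$-orthogonal decomposition $P_1e=t-P_1v$, and from $e=t-v$. Lastly, $\lambda J(\tilde f)=\langle\bm y,\CL\tilde f\rangle_n-\|\tilde f\|_n^2\le\|\bm y\|_n^2/4$ and $\|P_1\tilde f\|_2^2\le\delta_1J(\tilde f)$, which bounds $\Lambda_1$.
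\end{proof}

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

All operators in this appendix act on $(\CH,a)$, and $d=d_\lambda$. Put
\[
\Gamma=\E\,\psi_1\otimes\psi_1,\qquad Y_i=\psi_i\otimes\psi_i-\Gamma,\qquad Z=\frac1n\sum_iY_i,\qquad\zeta=\frac1n\sum_i\epsilon_i\psi_i.
\]
Then $0\preceq\Gamma\preceq I$, $\tr\Gamma\le d$, $\|g\|_\nu=\|\Gamma^{1/2}g\|_a$, $f_\lambda=\Gamma f$, $D=\tr\{(\Pi\Gamma\Pi)^2\}$ and $\hat a(g,h)=a((I+Z)g,h)$.

\begin{lemma}\label{lem:bern}
For $0<\eta\le1$, $\Pr(\|Z\|>\eta)\le16d\exp\{-3n\eta^2/(8d)\}$.
\end{lemma}

\begin{proof}
We use Theorem 7.7.1 of \citet{tropp}. Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le L$ and $\sum\E X_i^2\preceq U$, and let $v=\|U\|$. For $\eta\ge\sqrt v+L/3$ that theorem states
\[
\Pr\Big\{\lambda_{\max}\Big(\sum X_i\Big)\ge\eta\Big\}\le4\frac{\tr U}v\exp\Big(-\frac{\eta^2/2}{v+L\eta/3}\Big).
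\]
We have $\|Y_i\|\le d$ and $\E Y_i^2\preceq d\Gamma\preceq d\Gamma'$, where $\Gamma'$ is $\Gamma$ with one largest eigenvalue raised to one. Note that $\tr\Gamma'\le2d$. Compress $\pm Y_i/n$ and $U=d\Gamma'/n$ to finite dimensional subspaces that contain the corresponding eigenvector and increase to $\CH$. Apply the theorem with $v=L=d/n$ and pass to the limit. If $\eta<\sqrt v+L/3$, the claimed bound exceeds one.
\end{proof}

\begin{lemma}\label{lem:mom}
If $d\le n$, then
\begin{align*}
\E\|Z\Pi f_\lambda\|_a^2&\le\frac dnB,&\E\|Z\Pi\zeta\|_a^2&\le\frac{2d}n\,\frac{\sigma^2}n\Big(D+\frac Fn\Big),\\
\E\|\Gamma^{1/2}\Pi Z\|_F^2&\le\frac dnD,&\E\|Z\Pi Z\|_F^2&\le\frac{20d}n\Big(D+\frac Fn\Big).
\end{align*}
\end{lemma}

\begin{proof}
Centering does not increase a second moment. Thus $\E\|Y_1g\|_a^2\le d\|g\|_\nu^2$ for fixed $g$, and $\E\|\Gamma^{1/2}\Pi Y_1\|_F^2\le dD$. Independence gives the two bounds on the left. Next, $\E\|Z\Pi\zeta\|_a^2=n^{-1}\sigma^2\E\|Z\Pi\psi_1\|_a^2$, and
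\[
n^2\E\|Z\Pi\psi_1\|_a^2=(n-1)\E\|Y_2\Pi\psi_1\|_a^2+\E\|Y_1\Pi\psi_1\|_a^2\le(n-1)dD+2dF+2D.
\]
This gives the first bound on the right.

For the last bound, write $n^2Z\Pi Z=\sum_{i,j}Y_i\Pi Y_j$. A term with $i\ne j$ is orthogonal in mean to every other term except $Y_j\Pi Y_i$. Also
\[
\E\|Y_1\Pi Y_2\|_F^2\le d^2\,\E\,a(\psi_1,\Pi\psi_2)^2=d^2D.
\]
So these terms contribute at most $2n^2d^2D$ to the second moment. Expanding a diagonal term into four products gives
\[
\E\|Y_1\Pi Y_1\|_F^2\le\big(d\sqrt F+2\sqrt{dD}+\sqrt D\big)^2\le2d^2F+18dD.
\]
Its mean satisfies $0\preceq\E Y_1\Pi Y_1\preceq H:=\E(\|\Pi\psi_1\|_a^2\,\psi_1\otimes\psi_1)$. For any scalar random variable $\xi$, the Cauchy--Schwarz inequality and $\Gamma\preceq I$ give $\|\E\xi\psi_1\|_a^2\le\E\xi^2$. Applying this to $H$ on each vector of an orthonormal basis yields $\|H\|_F^2\le dF$. Altogether,
\[
n^4\E\|Z\Pi Z\|_F^2\le2n^2d^2D+n(2d^2F+18dD)+n^2dF,
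\]
and $1\le d\le n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $\Omega=\{\|Z\|\le1/2\}$. Lemma \ref{lem:bern} bounds $\Pr(\Omega^c)$. On $\Omega$ we have $\hat a(g,g)\ge\|g\|_a^2/2$, so $T$ has full column rank. The normal equations read $(I+Z)\hat f=(\Gamma+Z)f+\zeta$. With $h=f-\hat f$, they become
\begin{equation}\label{expand}
\hat f=f_\lambda+\zeta+Zh,\qquad h=(I+Z)^{-1}(f-f_\lambda-\zeta).
\end{equation}
Since $a(f-f_\lambda,g)=\lambda J(f,g)$, we have $\|f-f_\lambda\|_a^2\le\lambda J(f)$. Given the design, $\zeta$ has mean zero and covariance $\sigma^2(\Gamma+Z)/n\preceq\sigma^2(I+Z)/n$. Hence on $\Omega$, for any operator $U$ determined by the design,
\begin{equation}\label{cond}
\E(\|Uh\|_a^2\mid\text{design})\le\{4\lambda J(f)+2\sigma^2/n\}\|U\|_F^2.
\end{equation}

Write $e=\hat f-\hat f_\CV=\Pi\hat f+v$ with $v\in\CV$. From $\hat a(e,v)=0$ we get $\hat a(v,v)=-a(Z\Pi\hat f,v)$, so $\|v\|_\nu\le\|v\|_a\le2\|Z\Pi\hat f\|_a$. By \eqref{expand}, $e-e^\circ=\Pi Zh+v$. Therefore
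\[
\|e-e^\circ\|_\nu\le\|\Gamma^{1/2}\Pi Zh\|_a+2\|Z\Pi f_\lambda\|_a+2\|Z\Pi\zeta\|_a+2\|Z\Pi Zh\|_a.
\]
Square this, apply \eqref{cond} to the first and last terms, and use Lemma \ref{lem:mom}.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Take $\CV=\CH_K$. The norms $\|\cdot\|_\nu$ and $\|\cdot\|_2$ are equivalent. Constants $c,C>0$ do not depend on $n$, $K$ or $\lambda$. Put
\[
w=w_{K+1},\qquad\theta=\lambda w,\qquad M=\theta^{-1/r}.
\]
Since $\theta^{-1}=\lambda^{-1}+\delta_{K+1}^{-1}$, we have $M\asymp\max(K,\lambda^{-1/r})$. Thus $M\to\infty$ and $M=O(n)$.

For $g\in\CW$, Lemma \ref{lem:gal} gives
\begin{equation}\label{tail}
\|g\|_\nu^2\le\|t(g)\|_\nu^2\le C\delta_{K+1}J(g).
\end{equation}
Hence $\|g\|_\nu^2\le Cw\|g\|_a^2$. Also $\theta J(g)\le w\|g\|_a^2$, so
\begin{equation}\label{key}
\|g\|_{(\theta)}^2\le Cw\|g\|_a^2,\qquad g\in\CW.
\end{equation}
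For $u\in L_2$ define $\CG u\in\CW$ by $a(\CG u,g)=\langle u,g\rangle_2$ for all $g\in\CW$. By \eqref{key}, $\|\CG\|\le Cw$ as an operator on $L_2$. Moreover $\langle\Pi\psi_i,u\rangle_2=(\CG u)(x_i)$, and therefore
\begin{equation}\label{cov}
\E\langle\Pi\psi_1,u\rangle_2^2\le Cw^2\|u\|_2^2,\qquad D':=\E\|\Pi\psi_1\|_2^2=\|\sqrt\rho\,\CG\|_F^2.
\end{equation}

Let $q_\delta=\delta/(\rho\delta+\lambda)$. Define $\CG^\circ\Phi_k=q_{\delta_k}\Phi_k$ for $k>K$, and let $\CG^\circ$ vanish on the $L_2$-orthogonal complement of these functions. The sum in \eqref{exact} equals $\|\sqrt\rho\,\CG^\circ\|_F^2$.

\begin{lemma}\label{lem:szego}
Under (A1) and (A2), $\|\CG-\CG^\circ\|_F^2=o(Mw^2)$.
\end{lemma}

\begin{proof}
By passing to subsequences we may assume $w\to w_*\in[0,1]$. Fix $A>1$ and $0<\varepsilon<\eta<1/2$. In this proof $\perp$ refers to $L_2$.

On the orthogonal complement of all the $\Phi_k$, the operator $\CG$ has rank at most $p$ and $\CG^\circ=0$. This part contributes $O(w^2)$. It remains to sum $\|(\CG-\CG^\circ)\Phi_k\|_2^2$ over $k$. Each summand is at most $Cw^2$.

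\emph{Step 1: large and small eigenvalues.} There are at most $CA^{-1/r}M$ indices with $\delta_k\ge A\theta$. Next let $u=\sum u_k\Phi_k$ be supported on the indices with $\delta_k<\theta/A$, and suppose $u\perp\CH_0$. Then
\[
\langle u,g\rangle_2^2=\langle u,P_1g\rangle_2^2\le J(g)\sum\delta_ku_k^2,
\]
so \eqref{key} gives $\|\CG u\|_2^2\le Cw\sum\delta_ku_k^2/\lambda$. Sum this over an orthonormal basis of such $u$, which omits at most $p$ dimensions. Also $\|\CG^\circ\Phi_k\|_2^2\le Cw\delta_k/\lambda$. So these indices contribute at most
\[
Cw^2+\frac{Cw}\lambda\sum_{\delta_k<\theta/A}\delta_k\le Cw^2(1+A^{1/r-1}M).
\]

\emph{Step 2: bands.} Partition $[1/A,A)$ into finitely many fixed intervals $[s,s')$ with $s'\le(1+\varepsilon)s$. Each defines a band $\{k:s\le\delta_k/\theta<s'\}$, for which we write $\delta=s\theta$. By (A1), $\#\{k:\delta_k\ge x\}$ is asymptotic to a multiple of $x^{-1/r}$ as $x\to0$. Since $\delta_{K+1}\ge\theta$, the bands with $|\delta/\delta_{K+1}-1|<\eta$ contain at most $\{C\eta+o(1)\}M$ indices in total. We set them aside.

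Each remaining band lies entirely in $\{k\le K\}$ or entirely in $\{k>K\}$. For all $k$ in the other of these two sets, $\delta/\delta_k-1$ has the same sign, and
\begin{equation}\label{gap}
|\delta/\delta_k-1|\ge(\eta/3)(1+\delta/\delta_k).
\end{equation}
Fix such a band. For $g\in\CH_1$, let $g^\dagger$ be the part of its expansion on that other set. Choose $\varphi_1,\varphi_2\in\mathcal A$, independent of $n$, uniformly within $\varepsilon$ of $s/(1+\rho sw_*)$ and $\rho s/(1+\rho sw_*)$ respectively. In Steps 3 and 4, $n$ is large, and the constants in $O(\cdot)$ may depend on $A$ and $\eta$ but not on $\varepsilon$ or the band.

\emph{Step 3: approximate eigenfunctions.} Let $u=\sum u_k\Phi_k$ be supported on the band with $\|u\|_2=1$, and put $u^\sharp=\sum(\delta/\delta_k)u_k\Phi_k$. Impose the at most $4p$ linear conditions
\begin{equation}\label{conds}
u^\sharp\perp\CH_0,\qquad P_0(\varphi_1u)=P_0(\varphi_2u)=0,\qquad t(\varphi_2u)\perp\CH_0.
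\end{equation}
The first gives $\delta J(u,g)=\langle u^\sharp,g\rangle_2$ for all $g\in\CH$. We have $\|u^\sharp-u\|_2\le\varepsilon$, $\|u\|_{(\delta)}^2\le2$ and $\delta\to0$. So (A2) yields
\begin{equation}\label{quasi}
\delta J(\varphi_lu,g)-\langle\varphi_lu,g\rangle_2=O(\varepsilon)\|g\|_{(\delta)},\qquad g\in\CH,\quad l=1,2.
\end{equation}
Taking $g=(\varphi_lu)^\dagger$ and using \eqref{gap}, we obtain
\begin{equation}\label{leak}
\|(\varphi_lu)^\dagger\|_{(\delta)}=O(\varepsilon).
\end{equation}

\emph{Step 4: the action of $\CG$.} Put $z=w\varphi_1u$. Since $q_\delta=ws/(1+\rho sw)$, we have $\|z-q_\delta u\|_2=O(\varepsilon w)$. Since $\lambda w/\delta=1/s$, \eqref{quasi} gives
\[
a(z,g)=\langle(\rho w+1/s)\varphi_1u,g\rangle_2+O(\varepsilon)\|g\|_{(\theta)}=\langle u,g\rangle_2+O(\varepsilon)\|g\|_{(\theta)}.
\]
For $g=\CG u-\Pi z\in\CW$ this says $\|g\|_a^2=O(\varepsilon)\|g\|_{(\theta)}$. By \eqref{key}, $\|\CG u-\Pi z\|_2=O(\varepsilon w)$.

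Suppose the band lies in $\{k\le K\}$. Then $t(\Pi z)=t(z)=z^\dagger$, so \eqref{tail} and \eqref{leak} give $\|\Pi z\|_2=O(\varepsilon w)$. Hence $\|\CG u\|_2=O(\varepsilon w)$.

Suppose instead that it lies in $\{k>K\}$. Then $t(z)=z-z^\dagger$, and \eqref{leak} gives
\[
\|\rho\,t(z)-w\,t(\varphi_2u)\|_2=O(\varepsilon w).
\]
By \eqref{conds}, $t(\varphi_2u)\perp\CV$. So $v=t(z)-\Pi z\in\CV$ satisfies
\[
\|v\|_\nu^2\le a(v,v)=a(t(z),v)=\langle\rho\,t(z),v\rangle_2=O(\varepsilon w)\|v\|_2.
\]
Hence $\|\Pi z-z\|_2=O(\varepsilon w)$ and $\|\CG u-q_\delta u\|_2=O(\varepsilon w)$.

\emph{Step 5: summation.} Within a band, $\sup_x|q_{\delta_k}-q_\delta|\le A\varepsilon w$. The dimensions excluded by \eqref{conds} contribute $O(w^2)$ per band, and the number of bands is fixed. The bands contain at most $CA^{1/r}M$ indices in all. Therefore
\[
\limsup_n\frac{\|\CG-\CG^\circ\|_F^2}{Mw^2}\le C(A^{-1/r}+A^{1/r-1}+\eta)+C_{A,\eta}\,\varepsilon^2.
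\]
Let $\varepsilon\to0$, then $\eta\to0$ and $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By (A1) and \eqref{key}, almost surely
\begin{equation}\label{sup}
\|\Pi\psi_i\|_a^2=\sup_{0\ne g\in\CW}\frac{g(x_i)^2}{\|g\|_a^2}\le CMw,\qquad\|\Pi\psi_i\|_2^2\le CMw^2.
\end{equation}
Let $\pi_1\ge\pi_2\ge\cdots$ be the eigenvalues of $\Pi\Gamma\Pi$ on $\CW$, so that $D=\sum\pi_j^2$. The space $\CW$ meets $\spn\{\Phi_1,\ldots,\Phi_{K+p+j}\}$ in dimension at least $j$. Hence $\pi_j\ge cw_{K+p+j}$, with $c=1$ if $\rho\equiv1$. For $j\le M$ we have $\delta_{K+p+j}\ge c\theta$, and so $\pi_j\ge cw$. Together with \eqref{sup}, this gives
\[
D\asymp D'\asymp Mw^2,\qquad F/n\le CM^2w^2/n=O(D).
\]

By (A1) we may take $d_\lambda=C\lambda^{-1/r}$. Then $d_\lambda\log n=o(n)$ and $\lambda d_\lambda\to0$. Put
\[
\mathcal R=\E\|e^\circ\|_2^2=\|\Pi f_\lambda\|_2^2+\sigma^2D'/n.
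\]
Theorem \ref{thm:lin} and Markov's inequality show that $\|\hat f-\tilde f-e^\circ\|_2^2=o_p(\mathcal R)$.

Next we show that $\|e^\circ\|_2^2/\mathcal R\to1$ in probability. With $u_i=\Pi\psi_i$,
\[
\|e^\circ\|_2^2=\|\Pi f_\lambda\|_2^2+\frac1{n^2}\sum_i\epsilon_i^2\|u_i\|_2^2+\frac2n\sum_i\epsilon_i\langle\Pi f_\lambda,u_i\rangle_2+\frac1{n^2}\sum_{i\ne j}\epsilon_i\epsilon_j\langle u_i,u_j\rangle_2.
\]
The variables $\epsilon_i^2\|u_i\|_2^2/D'$ are iid for each $n$, have mean $\sigma^2$, and are at most $C\epsilon_i^2$. By the weak law for uniformly integrable arrays, the second term is $\{1+o_p(1)\}\sigma^2D'/n$. The last two terms are centered. By \eqref{cov} their variances are $O(w^2\|\Pi f_\lambda\|_2^2/n)$ and $O(w^2D'/n^2)$, both of which are $O(\mathcal R^2/M)$.

To obtain \eqref{exact} we need $D'\sim\|\sqrt\rho\,\CG^\circ\|_F^2$. Under (A2) this follows from \eqref{cov} and Lemma \ref{lem:szego}. If $\rho\equiv1$, Lemma \ref{lem:gal} gives $\|g\|_2^2\le\delta_{K+j}J(g)$ on a subspace of $\CW$ of codimension at most $j-1$. Then $w_{K+p+j}\le\pi_j\le w_{K+j}$, and $D'=D=\sum_{k>K}w_k^2+O(w^2)$ without (A2).

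It remains to bound the bias. Let $g=f-f_\lambda$, so that
\begin{equation}\label{weak}
\|g\|_\nu^2+\lambda J(g)=\lambda J(f,g).
\end{equation}
Thus $J(g)\le J(f)$ and $\|g\|_2\to0$. So $g$ is bounded in $\CH$, and zero is its only weak limit point. Hence $J(f,g)\to0$, and \eqref{weak} gives $\|g\|_\nu^2=o(\lambda)$. For $t=t(f_\lambda)$ we have $\lambda J(t)=\langle g,t\rangle_\nu$ and $\|t\|_\nu^2\le C\delta_{K+1}J(t)$. With \eqref{tail},
\[
\|\Pi f_\lambda\|_\nu\le\|t\|_\nu\le C(\delta_{K+1}/\lambda)\|g\|_\nu.
\]
If $\lambda^{-1/r}=O(K)$, then $\delta_{K+1}/\lambda=O(w)$, and the squared bias is $o(\lambda w^2)$. This is $o(Mw^2/n)$ when $n\lambda=O(K)$.
\end{proof}

\section{Proof of Theorem \ref{thm:grid}}\label{app:grid}

The lower bound is part of Theorem \ref{thm:fixed}. The upper bounds in Appendix \ref{app:fixed} hold for every admissible space, so it suffices to show that $\tau_j\le\bar\delta_j$. Since $\CV^\perp\subset\CH_1$, the min-max principle gives $\tau_j\le\delta_j$.

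Put $\gamma_k=0$ for $k>N$. On $\CH_1$,
\[
\frac1N\sum_ig(z_i)^2=\sum_{k:\gamma_k>0}\frac{\gamma_k}NJ(g,g_k)^2.
\]
Let $\delta=\delta_{K+j}$, and let $\alpha_N,\beta_N$ be the constants defining $\chi_N(\delta)$. The min-max principle on $\CH_1$ gives $\gamma_{K+j}/N+\delta\le2\beta_N\delta$. On $\CV^\perp$ the displayed form has $j$th eigenvalue $\gamma_{K+j}/N$ relative to $J$, so the same principle gives $\alpha_N(\tau_j+\delta)\le\gamma_{K+j}/N+\delta$. Hence $\tau_j\le\{2\chi_N(\delta)-1\}\delta$. \qed

\section{Proofs for Polynomial Splines}\label{app:poly}

\begin{proof}[Verification of (A1) and (A2)]
On the periodic functions of mean zero in $W_2^m[0,1]$, the eigenvalues of $\|\cdot\|_2^2$ relative to $J$ are $(2\pi l)^{-2m}$, $l\ge1$, each of multiplicity two. The intersection of this space with $\CH_1$ has finite codimension in both. By the min-max principle,
\begin{equation}\label{weyl}
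\delta_k=\{1+O(1/k)\}(\pi k)^{-2m}.
\end{equation}
The interpolation inequality for intermediate derivatives \citep[Theorem 5.2]{adams} gives
\[
\|g^{(l)}\|_2\le C\theta^{-l/(2m)}\|g\|_{(\theta)},\qquad0\le l\le m,\quad0<\theta\le1.
\]
Therefore
\begin{equation}\label{var}
\int_0^1|(g^2)'|\le C\theta^{-1/(2m)}\|g\|_{(\theta)}^2.
\end{equation}
Since $\sup g^2\le\|g\|_2^2+\int|(g^2)'|$, (A1) follows. For a polynomial $\varphi$, Leibniz's rule gives
\[
J(\varphi g,h)-J(g,\varphi h)=\sum_{l<m}\binom ml\int_0^1\varphi^{(m-l)}\big(g^{(l)}h^{(m)}-g^{(m)}h^{(l)}\big).
\]
So the supremum in (A2) is $O(\theta^{1/(2m)})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For equally spaced points, $|\|g\|_n^2-\|g\|_2^2|\le n^{-1}\int|(g^2)'|$. By \eqref{var},
\begin{equation}\label{chi}
\chi(\theta)\le1+C\theta^{-1/(2m)}/n
\end{equation}
when $1\le\theta^{-1/(2m)}\le cn$ for a small $c$. The definition of $\chi$ gives $\chi(\theta)\le(\theta'/\theta)^2\chi(\theta')$ for $\theta\le\theta'$. So, with a larger constant, \eqref{chi} holds whenever $1\le\theta^{-1/(2m)}=O(n)$. The same is true of $\chi_N$ with $N$ in place of $n$.

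Write $k=K+j$. The hypotheses imply $K\to\infty$ and $\lambda w_k\asymp\delta_k$ uniformly in $j$. For $j\le n$, \eqref{rel}, \eqref{weyl} and \eqref{chi} give
\[
s_j(\tilde f)^2=\{1+O(1/k+k/n)\}\bar w_k^2.
\]
For $j>n$ this holds trivially, since $s_j=0$ and $k/n>1$. By Theorem \ref{thm:fixed}, the lower half of this estimate holds for every linear method of rank $m+K$.

For the grid, $\bar\delta_j\le(1+Ck/N)\delta_k$ if $k\le2N$. If $k>2N$, then $j\ge k/2$ and $\bar\delta_j\le\delta_j\le C\delta_k$. Theorem \ref{thm:grid} with $\theta=\lambda w_{k+m}$ therefore gives
\[
s_j(\check f)^2=\{1+O(1/k+k/n+k/N)\}\bar w_k^2.
\]
Taking $j=1$ proves (a). Since $\bar w_k\asymp k^{-2m}/\lambda$ for $k>K$, we have $\sum_{k>K}k\bar w_k^2=O(K)\sum_{k>K}\bar w_k^2$. Summing over $j$ in \eqref{meaning} now gives the variance terms in (b), and proves (c).

The bias in \eqref{meaning} is the error for the noiseless data $\CL f$. Let $g$ be $f$ minus the exact spline fitted to these data. Then $\sqrt n\|\bm c\|=\|g\|_n/\lambda$ and $\|g\|_n^2+\lambda J(g)=\lambda J(f,g)$. Since $\chi(\lambda)=O(1)$, the argument following \eqref{weak} gives $\|g\|_n^2=o(\lambda)$. Apply \eqref{data} and the first bound of Theorem \ref{thm:grid} with $\theta=\lambda w_{K+1}$. Both squared biases are $o(\lambda\bar w_K^2)$. When $n\lambda=O(K)$ this is $o(n^{-1}\sum_{k>K}\bar w_k^2)$, which proves (b).
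\end{proof}

\end{document}
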